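# A short proof of local linear convergence for the Hermitian FEAST algorithm with inexact system solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IFEAST eigenvalue algorithm is a subspace iteration that applies a rational filter by solving shifted linear systems inexactly. For Hermitian matrices, Gavin and Polizzi bounded the eigenvector error after one iteration, and inferred linear convergence when the solver tolerance is proportional to that error. We obtain their bound, for the right hand sides used in their derivation, as one column of a block formula. Their convergence statement is false without a condition on the starting subspace, as a $2\times2$ example shows. Under an explicit starting condition, and with the dominant filter values nonzero, we prove linear convergence from one identity and one induction. Their exact rate follows, up to a constant prefactor, when the dominant filter values are separated in modulus from the others. The proof uses neither principal angles nor the expansion of a perturbed inverse.

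**Key words.** FEAST, contour integration, subspace iteration, inexact solves, Krylov

**AMS subject classifications.** 65F15, 65F10, 15A18

## 1. Introduction

Large eigenvalue problems are often solved by cutting the spectrum into pieces and filtering out everything but one piece at a time. With a rational filter, most of the work goes into linear systems. It is therefore important to know how inaccurately those systems may be solved.

In this paper we give a short convergence analysis of one such method, the iterative FEAST algorithm (IFEAST) of Gavin and Polizzi [2]. All references to [2] are to its June 2017 arXiv version.

### 1.1. The FEAST Algorithm

Let $A\in\mathbb C^{n\times n}$ be Hermitian. FEAST [6, 12] is subspace iteration, in dimension $m_0<n$, with the matrix

$$\hat\rho(A)=\sum_{k=1}^{n_c}\omega_k(z_kI-A)^{-1}.\tag{1}$$

The weights $\omega_k\neq0$ and shifts $z_k\notin\operatorname{spec}(A)$ usually come from a quadrature rule on a contour $\mathcal C$ around the wanted eigenvalues. Let $x_1,\dots,x_n$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_l$. We number them so that the filter values $\gamma_l=\hat\rho(\lambda_l)$ satisfy $|\gamma_1|\ge\dots\ge|\gamma_n|$. Unmarked norms are Euclidean or spectral.

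Given a basis $X\in\mathbb C^{n\times m_0}$ of the current subspace, IFEAST computes approximations $Y_k$ to $\omega_k(z_kI-A)^{-1}X$. Their residuals and their sum are

$$R_k=X-\omega_k^{-1}(z_kI-A)Y_k,\qquad Q=\sum_{k=1}^{n_c}Y_k.\tag{2}$$

The next subspace is the range of $Q$. The Rayleigh-Ritz step changes only its basis.

### 1.2. Challenges for the Analysis

The main result of [2] is the bound

$$\|\tilde w_j\|\le\frac{|\gamma_{m_0+1}|+\alpha\Delta}{|\gamma_j|}\,\|w_j\|,\qquad \Delta=\sum_{k=1}^{n_c}\|\omega_k(z_kI-A)^{-1}\|.\tag{3}$$

Here $\|w_j\|$ and $\|\tilde w_j\|$ bound the distances from $x_j$ to the current and next subspaces, and $\alpha\|w_j\|$ is the residual tolerance. From (3) the authors conclude that IFEAST converges linearly for every fixed $\alpha$ such that

$$\alpha\Delta<|\gamma_j|-|\gamma_{m_0+1}|.\tag{4}$$

The difficulty lies in this last inference. The derivation of (3) requires an incoming error with no component along $x_1,\dots,x_{m_0}$. Inexact solves put such components into $\tilde w_j$, so (3) cannot simply be applied again. In fact (4) alone does not imply convergence (Section 4), and this part of the result cannot be proved as it is worded.

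We prove (3) under the assumptions with which it is derived in [2], and we prove convergence under an added condition on the start. Our proof of (3) is the calculation of [2] in condensed form, and we claim no new idea for it. The contribution is the short passage from one iteration to all of them.

### 1.3. Prior Work: Perturbed Subspace Iterations

The error measure $\|w_j\|$ comes from the classical analysis of subspace iteration [9, Theorem 5.2]. Tang and Polizzi [12] adapt that analysis to FEAST and also consider errors in the linear solves. Robbé, Sadkane and Spence [7] prove linear convergence with decreasing tolerances for a single shift. Saad [10] studies subspace iteration with a matrix that changes at each step.

Hardt and Price [3] and Kodali, Ramakrishnan and Motamarri [4, Theorem 3.1] bound the tangent of a principal angle after a perturbed step. These bounds involve consecutive eigenvalues, so they do not give the ratio $|\gamma_{m_0+1}/\gamma_j|$ for $j<m_0$.

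The closest work is that of Balcan, Du, Wang and Yu [1]. For positive semidefinite matrices they obtain this ratio, with unspecified constants in the perturbation term. They follow the leading columns of the matrix $W$ defined below, and control the angle of the whole subspace by a separate argument. We follow the same two quantities. The simplification is to leave the recurrence for $W$ implicit, in the manner of the Riccati equation for invariant subspaces [11]. Both estimates can then be read from the same line, with explicit constants.

## 2. Iterative FEAST

We use $x_1,\dots,x_n$ as coordinates, so that $\hat\rho(A)=\operatorname{diag}(\Gamma_1,\Gamma_2)$ with $\Gamma_1=\operatorname{diag}(\gamma_1,\dots,\gamma_{m_0})$. Call a subspace *admissible* if it has a basis of the form

$$X=\begin{bmatrix}I\\W\end{bmatrix},\qquad W\in\mathbb C^{(n-m_0)\times m_0}.\tag{5}$$

This basis is unique, and its existence is also assumed in [2, 9]. Fix $j\le m_0$ with $\gamma_j\ne0$, and put $w_j=We_j$. Then $\|w_j\|=\|Xe_j-x_j\|$ bounds the distance from $x_j$ to the subspace. A superscript $(i)$ denotes the value after $i$ iterations.

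### 2.1. Convergence

As in [2, Appendix A], we first take the basis (5) as the right hand side at each iteration, and require

$$\|R_ke_l\|\le\alpha\|w_j\|\qquad\text{for all }k,l,\tag{6}$$

where $\alpha\ge0$ is fixed. Define

$$\kappa(t)=\frac{|\gamma_{m_0+1}|+(1+t)\alpha\Delta}{|\gamma_j|},\qquad \beta=\frac{\sqrt{m_0}\,\alpha\Delta}{|\gamma_{m_0}|},\qquad r=\frac{|\gamma_{m_0+1}|}{|\gamma_{m_0}|}\le1,\tag{7}$$

the last two when $\gamma_{m_0}\ne0$. Thus $\kappa(0)$ is the factor in (3), and (4) says that $\kappa(0)<1$.

**Theorem 2.1.** *Let $A$ be Hermitian. Run IFEAST from an admissible subspace, with right hand sides (5) and residuals satisfying (6).*

*(a) After one iteration the subspace contains a vector $x_j+\tilde w_j$ that satisfies (3).*

*(b) Suppose that $\gamma_{m_0}\neq0$ and that, for some $\tau\ge0$ with $\kappa(\tau)<1$, the starting subspace satisfies*

$$\|W\|+\frac{(1+\tau)\beta}{1-\kappa(\tau)}\,\|w_j\|\le\tau.\tag{8}$$

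*Then every later subspace is admissible, and $\|w_j^{(i+1)}\|\le\kappa(\tau)\|w_j^{(i)}\|$ for all $i\ge0$.*

*(c) If, in addition to the hypotheses of (b), $r<1$, then for all $i\ge1$*

$$\|w_j^{(i)}\|\le e^{\tau/(1-r)}\left(\frac{|\gamma_{m_0+1}|+\alpha\Delta}{|\gamma_j|}\right)^{i}\|w_j^{(0)}\|.$$

The proof is in Appendix A. The assumption $\gamma_{m_0}\ne0$ is needed even for exact FEAST to keep a subspace of dimension $m_0$. Given this assumption, (8) covers the following situations.

- Every $\alpha$ allowed by (4) is covered when $\|W\|$ is small enough. Choose $\tau>0$ with $\kappa(\tau)<1$, and use $\|w_j\|\le\|W\|$.
- If $|\gamma_j|>|\gamma_{m_0+1}|$, every admissible start is covered when $\alpha$ is small enough. Choose $\tau=\|W\|+1$. In particular, $\alpha=0$ gives the usual convergence theorem for FEAST.

As in [2], the analysis ties the tolerance to $\|w_j\|$. The practical rule that substitutes an eigenvector residual for $\|w_j\|$ is a heuristic there, and we do not analyze it.

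### 2.2. Using Ritz Vectors as Right Hand Sides

An implementation uses orthonormal Ritz vectors in place of (5). With that normalization (3) can fail (Section 4.1), but the local rate survives. The proof is in Appendix A.3.

**Corollary 2.2.** *Let $A$ be Hermitian and $\gamma_{m_0}\ne0$, and suppose that (4) holds. Use orthonormal Ritz vectors as right hand sides, and assume one of the following at every iteration:*

*(i) $\|R_k\|\le\alpha\|w_j\|$ for all $k$;*

*(ii) (6) holds and $\lambda_j$ is a simple eigenvalue of $A$.*

*Let $\kappa(0)<\kappa_*<1$. For every admissible start with $\|W\|$ sufficiently small, all subspaces are admissible and $\|w_j^{(i+1)}\|\le\kappa_*\|w_j^{(i)}\|$. If also $r<1$, then $\|w_j^{(i)}\|=O(\kappa(0)^i)$.*

## 3. Relationship with Krylov methods

A second conclusion of [2] is that IFEAST is a restarted Krylov method. The block FOM and GMRES solvers are treated there by separate eigendecompositions. The standard Petrov-Galerkin description of these solvers [8] handles both at once.

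For any starting block $X$, let $V$ be an orthonormal basis of $\mathcal K=\operatorname{range}[X,AX,\dots,A^{d-1}X]$. Shifting $A$ does not change $\mathcal K$. An unpreconditioned Krylov solver for $(zI-A)Y=X$, started from zero and limited to polynomial degree $d-1$, therefore returns $Y(z)=VG(z)$ for some $G(z)$. Hence the next IFEAST subspace lies in $\mathcal K$.

Both solvers impose $T^H(X-(zI-A)Y(z))=0$, with $T=V$ for FOM and $T=(zI-A)V$ for GMRES. Suppose that $\mathcal C$ avoids the eigenvalues of $A$ and of $V^HAV$. Then $T^HV$ and $T^H(zI-A)V$ are invertible on $\mathcal C$ in both cases. Multiplying the condition by $(T^HV)^{-1}$ and using $X=VV^HX$ gives

$$Y(z)=V\bigl(zI-H(z)\bigr)^{-1}V^HX,\qquad H(z)=(T^HV)^{-1}T^HAV.\tag{9}$$

For FOM, $H=V^HAV$ is constant. Exact contour integration of (9) thus projects $X$ onto the Ritz vectors from $\mathcal K$ whose Ritz values lie inside $\mathcal C$. If there are $m_0$ of these and the projected block has full rank, their span is the next subspace. This is explicitly restarted block Arnoldi.

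For GMRES, $H(z)y=\theta y$ is equivalent to $(A-\theta I)Vy\perp(zI-A)\mathcal K$, which defines the harmonic Ritz pairs at $z$ [5]. So IFEAST integrates the resolvent of the harmonic Rayleigh-Ritz matrix, as found in [2].

## 4. Examples and Discussion

Two examples show why Theorem 2.1 needs hypotheses beyond (4). Both use $j=1$ and the two-point trapezoidal rule on the unit circle:

$$z_{1,2}=\pm\mathrm i,\qquad \omega_k=z_k/2,\qquad \hat\rho(\lambda)=1/(1+\lambda^2).$$

The eigenvalues are $0$ and $2$, so the filter values are $1$ and $1/5$. Then $\Delta=1$ and $\kappa(0)=1/5+\alpha$.

### 4.1. Example I: Stagnation

Let $A=\operatorname{diag}(0,2)$, $m_0=1$ and $X=(1,t)^T$ with $t\ge2$. Take $Y_k=\omega_k(z_k-2)^{-1}X$. Then

$$R_k=\Bigl(\frac{-2}{z_k-2},\,0\Bigr)^T,\qquad \|R_k\|=\frac2{\sqrt5},\qquad Q=\frac15X.$$

The subspace never changes. Yet (6) holds with equality at every iteration for the constant $\alpha=2/(\sqrt5\,t)$, which satisfies (4). Since $t$ can be arbitrarily large, no positive $\alpha$ guarantees convergence from every admissible start.

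Now set $t=2$, and divide $X$ and $Y_k$ by $\sqrt5$ so that the right hand side is a unit vector. The residual norms become $2/5$, and the right side of (3) becomes $4/5$. The distance from $x_1$ to the next subspace is $2/\sqrt5>4/5$. The normalization (5) therefore matters in part (a).

### 4.2. Example II: No Gap

Let $A=\operatorname{diag}(0,2,2)$, $m_0=2$ and $W=[\,s\ \ 3\,]$ with $s>0$. Here $r=1$. Solve exactly for the second column. For the first column, add $\alpha s\,(0,-3,1)^T/(2\sqrt{50})$ to each of the two exact solutions. This gives residuals of norm $\alpha s$, so (6) holds. With $b=\alpha s/\sqrt{50}$, the new subspace is spanned by $(1,-3b,s/5+b)^T$ and $(0,1,3)^T$. Its matrix is

$$W'=\bigl[\,(1/5+\sqrt2\,\alpha)s\ \ \ 3\,\bigr].$$

For $\alpha=1/10$, $\tau=4$ and small $s$, the hypotheses of (b) hold, but the rate exceeds $\kappa(0)$. Thus $r<1$ cannot be dropped from (c).

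For $\alpha=3/5$, condition (4) holds, but $\|w_1\|$ grows geometrically however small $s$ is. A starting condition must therefore involve more than $w_j$.

## 5. Conclusion

For Hermitian matrices with $\gamma_{m_0}\ne0$, and tolerances proportional to the eigenvector error, (4) is a valid criterion for local linear convergence of IFEAST. It is not a criterion for global convergence. The rate predicted in [2] holds locally when $|\gamma_{m_0}|>|\gamma_{m_0+1}|$. Condition (8) is restrictive when $|\gamma_{m_0}|$ is very small, and we do not claim that it is the weakest possible.

## Appendix A. Convergence Bounds

### A.1. One Iteration

By (2), $Y_k=\omega_k(z_kI-A)^{-1}(X-R_k)$. Summing over $k$ gives

$$Q=\begin{bmatrix}\Gamma_1\\ \Gamma_2W\end{bmatrix}+E,\qquad E=-\sum_k\omega_k(z_kI-A)^{-1}R_k.\tag{10}$$

By (6), every column of $E$ has norm at most $\alpha\Delta\|w_j\|$. Hence

$$\|Ee_j\|\le\alpha\Delta\|w_j\|,\qquad \|E\|\le\sqrt{m_0}\,\alpha\Delta\|w_j\|.\tag{11}$$

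Column $j$ of (10) now gives $\|Qe_j-\gamma_jx_j\|\le(|\gamma_{m_0+1}|+\alpha\Delta)\|w_j\|$. This is part (a), with $\tilde w_j=Qe_j/\gamma_j-x_j$. $\square$

### A.2. Repeated Iterations

We show that an iteration preserves admissibility and (8). Primes denote the new values. Put $\eta=\beta\|w_j\|$, so that $\|E\Gamma_1^{-1}\|\le\eta$ by (11). Condition (8) implies

$$\|W\|+(1+\tau)\eta\le\tau.\tag{12}$$

In particular $\eta<1$. The top block of $Q$ is therefore invertible, and the new subspace is admissible. The matrix $[\,-W'\ \ I\,]$ annihilates that subspace, so applying it to (10) gives

$$\boxed{\,W'\Gamma_1=\Gamma_2W+[\,-W'\ \ I\,]\,E.\,}\tag{13}$$

Note that $\|[\,-W'\ \ I\,]\|\le1+\|W'\|$. Multiply (13) on the right, first by $e_j$ and then by $\Gamma_1^{-1}$, and take norms:

$$\|w_j'\|\le\kappa(\|W'\|)\,\|w_j\|,\tag{14}$$

$$\|W'\|\le r\|W\|+(1+\|W'\|)\,\eta.\tag{15}$$

By (15) and (12),

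$$(1-\eta)\|W'\|\le\|W\|+\eta\le(1-\eta)\tau,$$

so $\|W'\|\le\tau$. Then (14) gives $\|w_j'\|\le\kappa(\tau)\|w_j\|$, and hence $\eta'\le\kappa(\tau)\eta$. Using (15) once more,

$$\|W'\|+\frac{(1+\tau)\eta'}{1-\kappa(\tau)}\le\|W\|+(1+\tau)\eta\left(1+\frac{\kappa(\tau)}{1-\kappa(\tau)}\right)=\|W\|+\frac{(1+\tau)\eta}{1-\kappa(\tau)}\le\tau.$$

This is (8) for the new subspace, and part (b) follows by induction.

For part (c), let $S=\sum_{l=1}^i\|W^{(l)}\|$. Sum (15) over the first $i$ iterations, using $\|W^{(l)}\|\le\tau$ and $\eta^{(l)}\le\kappa(\tau)^l\eta^{(0)}$. With (8), this gives

$$S\le rS+r\|W^{(0)}\|+\frac{(1+\tau)\eta^{(0)}}{1-\kappa(\tau)}\le rS+\tau.$$

Thus $S\le\tau/(1-r)$. Since $\kappa(t)\le(1+t)\kappa(0)\le e^t\kappa(0)$, repeated use of (14) gives $\|w_j^{(i)}\|\le e^S\kappa(0)^i\|w_j^{(0)}\|$. $\square$

### A.3. Ritz Vectors

Let $U$ be the orthonormal Ritz basis, let $\Theta=U^HAU$ be the diagonal matrix of Ritz values, and let $X$ be the basis (5). Then $X=UC$, where $C=U^HX$ is invertible and $\|C\|\le1+\|W\|$. The matrices $Y_kC$ are approximate solutions for the right hand side $X$. They have residuals $R_kC$ and produce the same new subspace.

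We claim that there is a constant $K\ge1$ such that, for small $\|W\|$, these solutions satisfy (11) with $\alpha$ replaced by $(1+K\|W\|)\alpha$. In case (i), this follows from the bound on $\|C\|$. So does the second inequality of (11) in case (ii), because $\|R_k\|\le\sqrt{m_0}\,\alpha\|w_j\|$.

For the first inequality in case (ii), put $c=Ce_j$. Then $\|R_kc\|\le\alpha\|w_j\|\,\|c\|_1$, and

$$(\Theta-\lambda_jI)c=U^H(A-\lambda_jI)(Xe_j-x_j).\tag{16}$$

The Ritz values are the eigenvalues of $(X^HX)^{-1}X^HAX$, so they tend to $\lambda_1,\dots,\lambda_{m_0}$ as $W\to0$. Since $\lambda_j$ is simple, all but one of them stay away from $\lambda_j$. By (16), all but one of the entries of $c$ are $O(\|W\|)$. The remaining entry has modulus at most $\|c\|\le1+\|W\|$. Hence $\|c\|_1\le1+K\|W\|$, which proves the claim.

Choose $\tau>0$ so small that the claim holds for $\|W\|\le\tau$ and that $(1+K\tau)(1+\tau)\kappa(0)\le\kappa_*$. Section A.2 uses the residual bounds only through (11), and only at subspaces with $\|W\|\le\tau$. It therefore applies with $(1+K\tau)\alpha$ in place of $\alpha$, and (8) holds for all sufficiently small starting $\|W\|$. This gives admissibility and the factor $\kappa_*$.

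If $r<1$, it also gives $\sum_i\|W^{(i)}\|<\infty$. By the claim and (13), the factor in each iteration is at most $(1+K\|W\|)(1+\|W'\|)\kappa(0)$. The product of the first $i$ factors is thus $O(\kappa(0)^i)$, which proves Corollary 2.2. $\square$

Finally, (16) holds for every admissible subspace, and $\|c\|=\|Xe_j\|\ge1$. Some Ritz value therefore lies within $\|A-\lambda_jI\|\,\|w_j\|$ of $\lambda_j$, so the convergence bounds carry over to the eigenvalue.
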